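\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{corollary}{{\bf Corollary}}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{Exactly Optimal Index Policies for Functions of Age of Information: Two Classes of Sources over Reliable Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sources that share reliable channels to a monitor, each paying a non-decreasing function of its Age of Information in every slot. Tripathi and Modiano showed that the Whittle index policy minimizes the average cost for two sources on one channel. We give an exactly optimal index policy for any number of sources and channels, provided that the sources form two classes with one arbitrary cost function per class. It is the Whittle policy with an explicit change to the index of one class, and it is optimal from every initial state. We also determine all limit cycles of the unmodified Whittle policy for two classes. That policy is always optimal from a suitable initial state. For weighted age with all weights but one equal, it is optimal from every initial state. For general costs the change is needed: on one channel, the unmodified policy can lose an unbounded factor as soon as either class has two sources. Finally, two classes cannot be replaced by three. We give three sources for which no index policy is optimal, which disproves a structural claim of Tripathi and Modiano.
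\end{abstract}

\section{Introduction}

A monitor that tracks many processes over a shared wireless medium can hear from only a few of them at a time. The Age of Information (AoI) of a source is the time since the monitor's latest sample of it was taken \cite{kaul}. In many estimation problems the error is a non-decreasing function of this age, so a scheduler should minimize a sum of such functions.

The usual tool for this task is Whittle's index policy \cite{whittle}. Kadota et al.\ \cite{kadota} derived the index for weighted AoI and proved optimality for identical sources. Tripathi and Modiano \cite{tm} derived it for all non-decreasing costs. They proved that the policy is exactly optimal for two sources on one reliable channel \cite[Theorem 3]{tm}. To our knowledge, these remain the only general exact optimality results for the Whittle policy in this model.

Later work has gone in other directions. For linear costs, the policy is asymptotically optimal in certain settings where the numbers of sources and channels grow together \cite{maatouk,kriouile}. The index has been extended to random arrivals \cite{nino}. Related reward maximization problems have approximation algorithms \cite{guha,recharging,blocking}. For reliable channels, an exact optimum can be found as a minimum mean cycle in a very large graph \cite{jhun}. The general problem contains pinwheel scheduling, which is NP-hard \cite{km}.

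Schedules for two kinds of tasks also have a history outside AoI. The two-machine maintenance problem was solved in \cite{agh,ab}. Holte et al.\ \cite{holte} solved pinwheel scheduling with two distinct deadlines by spreading the two kinds of tasks evenly. The optimality of such balanced sequences for convex costs is the subject of \cite{hajek,altman}. These ideas suggest what a good precomputed schedule for two classes looks like. They do not say whether a rule that compares indices of the current ages will ever reach one.

In this work, we answer that question for reliable channels. Our positive results allow any class sizes and any number of channels.
\begin{itemize}
\item For two classes with arbitrary non-decreasing costs, an explicit modification of the Whittle policy is exactly optimal from every initial state (Theorem~\ref{thm:main}).
\item For two classes, we describe all limit cycles of the unmodified policy (Theorem~\ref{thm:lock}) and give conditions under which all of them are optimal (Theorem~\ref{thm:whittle}). The two-source theorem of \cite{tm} is a special case. Another is weighted AoI with all weights but one equal (Corollary~\ref{cor:weights}).
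\item On one channel, the modification is needed for every pair of class sizes other than $(1,1)$ (Theorem~\ref{thm:need}). With three classes, it can happen that no index policy is optimal (Theorem~\ref{thm:three}). This contradicts Theorems 4 and 5 and Corollary 1 of \cite{tm}, none of which we use.
\end{itemize}
The main step is to show that one class locks onto its ideal period. We prove this with a maximum principle and a count of downcrossings, a device borrowed from Doob's proof of martingale convergence.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:rmab} recalls the index and Whittle's lower bound. Section~\ref{sec:two} treats two classes and Section~\ref{sec:three} treats three sources. Section~\ref{sec:appl} gives applications. All proofs are in the Appendix.

\section{Model}
\label{sec:model}

There are $N$ sources and $M$ reliable channels, with $1\le M<N$. The model of \cite{tm} has $M=1$. In each slot $t=1,2,\dots$ the scheduler \emph{serves} at most $M$ distinct sources, and the others \emph{wait}. The initial ages $A_i(1)$ are arbitrary positive integers, and
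\begin{equation}
A_i(t+1)=\begin{cases}1,&\text{if $i$ is served in slot $t$},\\ A_i(t)+1,&\text{otherwise.}\end{cases}
\end{equation}
The time between two consecutive services of a source is a \emph{gap}. It equals the age of the source at the second service.

Source $i$ has a non-negative, non-decreasing cost function $f_i$. A policy $\pi$ has cost
\begin{equation}
C(\pi)=\sum_{i=1}^N\limsup_{T\to\infty}\frac1T\,\mathbb{E}\bigg[\sum_{t=1}^T f_i(A_i(t))\bigg],
\end{equation}
and $C^*$ is the infimum over all causal policies, possibly randomized.

A \emph{class} is a set of sources with a common cost function. When we discuss classes, subscripts refer to classes, and $n_c\ge1$ is the size of class $c$.

\section{Restless Multi-Armed Bandit Formulation}
\label{sec:rmab}

Whittle's relaxation treats each source as an arm and replaces the channel constraint by a charge $\lambda\ge0$ per service. A gap of length $g$ costs $G_i(g)=\sum_{j=1}^g f_i(j)$. Define the best cost per slot of the decoupled arm, and the \emph{excess} of a gap, by
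\begin{equation}
\begin{split}
\gamma_i&=\inf_{g\ge1}\frac{G_i(g)+\lambda}{g},\\
e_i(g)&=G_i(g)+\lambda-g\gamma_i\ \ge0 .
\end{split}
\end{equation}
The Whittle index, computed in \cite{tm}, is
\begin{equation}
\label{eq:index}
\begin{split}
W_i(h)&=hf_i(h+1)-G_i(h)\\
&=\sum_{j=1}^h j\big(f_i(j+1)-f_i(j)\big).
\end{split}
\end{equation}
It is non-decreasing in $h$, and $W_i(0)=0$. We will use the following standard form of Whittle's bound.

\begin{framed}
\begin{theorem}
\label{thm:bound}
Fix $\lambda\ge0$ and let $\Lambda=\sum_{i=1}^N\gamma_i-\lambda M$.

(a) $C^*\ge\Lambda$.

(b) $e_i(g)=0$ if and only if $W_i(g-1)\le\lambda\le W_i(g)$.

(c) Suppose a schedule eventually repeats with period $\tau$, and in each period fills all channels and serves every source. Then its cost is $\Lambda$ plus $1/\tau$ times the total excess of the gaps that end in one period.
\end{theorem}
\end{framed}
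\begin{IEEEproof}
See Appendix~\ref{pf:bound}.
\end{IEEEproof}

An index matters only through the order that it induces, so we work with orders.

\begin{framed}
\begin{definition}
\textit{Priority Policies}\\
A priority order is a total order $\prec$ on pairs (class, age) with $(c,h)\prec(c,h+1)$. Its policy serves the $M$ sources with the highest pairs. The \emph{Whittle policy} orders pairs by $W_c(h)$. It breaks ties first by a fixed preference between classes, and then in favor of the larger age.
\end{definition}
\end{framed}

Sources with the same class and age are interchangeable. To be definite, we keep each class in a queue, oldest first, and move served sources to the back without reordering them. A priority policy therefore serves each class in a fixed cyclic order. By convention, a pair of age $0$ lies below every pair of positive age.

\section{Two Classes of Sources}
\label{sec:two}

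Suppose that there are two classes. Serving each source of class $c$ once every $h_c$ slots uses $n_1/h_1+n_2/h_2$ channels on average. We lengthen these periods in the Whittle order until they fit.

\begin{framed}
\begin{definition}
\textit{The Sweep}\\
Start with $h_1=h_2=1$. While $n_1/h_1+n_2/h_2\ge M$, add one to $h_c$ for the class $c$ whose pair $(c,h_c)$ is lower in the Whittle order.

If the sweep stops, call the class that moved last \emph{elastic} ($E$), and let its last move be from $H$ to $H+1$. Call the other class \emph{rigid} ($R$), and let $P$ be its final value. Write $n=n_E$ and $m=n_R$.
\end{definition}
\end{framed}

The sweep always stops if both costs are unbounded, since both indices are then unbounded. Let $\chi=M-m/P$ be the service rate left over for the elastic class. The stopping rule gives
\begin{equation}
\label{eq:rate}
\frac{n}{H+1}<\chi\le\frac nH .
\end{equation}
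The sweep passes the pairs in increasing order, so
\begin{equation}
\label{eq:order}
(R,P-1)\prec(E,H)\prec(R,P).
\end{equation}
At the charge $\lambda=W_E(H)$, Theorem~\ref{thm:bound}(b) shows that rigid gaps of length $P$ and elastic gaps of length $H$ or $H+1$ have no excess. We want a policy that eventually produces only these gaps.

\begin{framed}
\begin{definition}
\textit{Interlaced Whittle Policy}\\
If the sweep stops, keep $W_R$ and $W_E(H)$ unchanged. Lower the elastic index to $-\infty$ at ages below $H$, and raise it to $+\infty$ at ages above $H$. The resulting priority order is
\begin{multline*}
(E,{<}H)\prec(R,{<}P)\prec(E,H)\\
\prec(R,{\ge}P)\prec(E,{>}H).
\end{multline*}
If the sweep does not stop, leave the Whittle policy unchanged.
\end{definition}
\end{framed}

The same order comes from finite increasing index functions: give the five groups the values $0,\dots,4$ and add $h/(h+1)$ at age $h$. Priority rules built from the relaxed optimum were studied by Verloop \cite{verloop} in the limit of many arms. For the particular rule above, we obtain an exact result.

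\begin{framed}
\begin{theorem}
\label{thm:main}
Consider two classes of any sizes, with arbitrary non-decreasing costs, on $M$ reliable channels. The interlaced Whittle policy is exactly optimal from every initial state.

If the sweep stops, then with $\lambda=W_E(H)$,
\begin{equation}
\label{eq:value}
C^*=nf_E(H+1)+m\,\frac{G_R(P)+\lambda}{P}-\lambda M .
\end{equation}
In that case, after $O(M^2(H+P)^5)$ slots, all rigid gaps equal $P$ and all elastic gaps equal $H$ or $H+1$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:main}. The proof rests on Theorem~\ref{thm:lock} below.
\end{IEEEproof}

The implied constant is absolute. In particular, the bound on the transient does not depend on the initial ages.

\subsection{Properties of Priority Policies}

Both the Whittle order and the interlaced order satisfy \eqref{eq:order}. We now find the limit cycles of every order that does so. Define
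\begin{equation}
\begin{split}
g_-&=\min\{h\ge1:(E,h)\succ(R,P-1)\},\\
g_+&=\min\{h\ge1:(E,h)\succ(R,P)\},
\end{split}
\end{equation}
where $g_+$ may be infinite. By \eqref{eq:order}, $g_-\le H<g_+$.

\begin{framed}
\begin{theorem}
\label{thm:lock}
Consider two classes on reliable channels, positive integers $H,P$ satisfying \eqref{eq:rate}, and a priority policy satisfying \eqref{eq:order}.

(a) From any initial state, the schedule is periodic after $O(M^2(H+P)^5)$ slots. From then on, every rigid gap equals $P$ and every elastic gap lies in $[g_-,g_+]$.

(b) Conversely, take a periodic schedule that fills all channels, serves each class in cyclic order, and has such gaps. Started from any state of this schedule, the policy reproduces it.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:lock}.
\end{IEEEproof}

Thus the Whittle policy always finds the optimal division of the channels between the classes, and the optimal period for the rigid class. Its only possible fault is that the rigid sources lock in a bunch, which makes the elastic gaps uneven. Interlacing allows the elastic class to break up such a bunch.

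\subsection{The Unmodified Whittle Policy}

Theorems~\ref{thm:bound} and~\ref{thm:lock} give an exact test when the sweep stops. The Whittle policy is optimal from every initial state if and only if every elastic gap $g$, in every schedule of Theorem~\ref{thm:lock}(b), satisfies $W_E(g-1)\le W_E(H)\le W_E(g)$. The next theorem gives conditions that can be read off directly.

\begin{framed}
\begin{theorem}
\label{thm:whittle}
For two classes on $M$ reliable channels, there is always an initial state from which the Whittle policy is optimal. It is optimal from every initial state in each of the following cases:

(i) the sweep does not stop;

(ii) $g_-=H$ and $g_+=H+1$;

(iii) one of $P$, $m$ and $MP-m$ equals $1$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:main}.
\end{IEEEproof}

With two sources, either (i) holds or $m=1$. So Theorem~\ref{thm:whittle} contains the two-source theorem of \cite{tm}. It also covers asymmetric systems of every size.

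\begin{framed}
\begin{corollary}
\label{cor:weights}
Let $f_i=w_i\phi$, where the weights are positive and all but at most one are equal. Suppose that $\phi$ is strictly increasing and that the sequence $j(\phi(j+1)-\phi(j))$ is log-concave. Then, for every $N$ and every number $M<N$ of reliable channels, the Whittle policy is exactly optimal from every initial state.
\end{corollary}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:weights}.
\end{IEEEproof}

The hypothesis holds for $\phi(a)=a^k$ with $k\ge1$, for $\phi(a)=\log a$, and whenever the increments of $\phi$ form a positive geometric sequence. Without some hypothesis on the costs, the unmodified policy fails at every other size.

\begin{framed}
\begin{theorem}
\label{thm:need}
Let $M=1$, $n_1\ge1$ and $n_2\ge2$. For every $K$ there are non-decreasing class costs for which the Whittle policy, started with all ages equal to $1$, costs more than $KC^*$.
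\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:need}.
\end{IEEEproof}

A similar bunching effect hurts the greedy rule for blocking bandits \cite{blocking}.

\section{Three Sources}
\label{sec:three}

We now take $M=1$ and ask whether some other index could handle three classes. An \emph{index policy} serves the source that maximizes $F_i(A_i(t))$, with ties broken by a fixed order of the sources. The functions $F_i$ must be non-decreasing, but may be tuned to the whole instance.

Every index policy is \emph{strong-switch-type} in the sense of \cite{tm}. This means that it is a deterministic function of the ages with the following property. If it serves $i$ at an age vector $x$, then it serves $i$ at every $x'$ with $x_i'\ge x_i$ and $x_j'\le x_j$ for all $j\ne i$.

\begin{framed}
\begin{theorem}
\label{thm:three}
Consider three sources on one reliable channel, with
\begin{gather*}
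f_1(a)=10\cdot\ind{a\ge3},\qquad f_3(a)=10\cdot\ind{a\ge10},\\
f_2(a)=\ind{a\ge4}+9\cdot\ind{a\ge5}.
\end{gather*}
Then $C^*\le1/9$. Every strong-switch-type policy, and hence every index policy, costs at least $1/8$ from every initial state.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:three}.
\end{IEEEproof}

So two is the largest number of classes for which an optimal index policy always exists. Adding a constant makes these costs strictly positive without changing which policies are optimal.

Theorem~\ref{thm:three} contradicts \cite[Theorem 5 and Corollary 1]{tm}, which assert that an optimal strong-switch-type policy and an optimal index policy exist for three sources. Our proof uses the strong-switch property only along the limit cycle, so it also contradicts \cite[Theorem 4]{tm}. The proof of that theorem splices two new cycles out of an optimal one, and bounds the ages along each by ages along the original. The bound is valid for the first cycle. For the second, it would need the inequalities between the two splicing states to be reversed.

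The two-source theorem of \cite{tm} is derived there from these statements. It is nevertheless true, and Theorem~\ref{thm:whittle} proves it independently.

\section{Applications}
\label{sec:appl}

\subsection{Weighted Age}

For weighted AoI on reliable channels, Theorem~\ref{thm:main} solves every system with two weights. As an example, let $M=1$. Let class 1 have three sources with cost $4a$, and let class 2 have two sources with cost $9a$. The indices are
\begin{align*}
W_1&=4,\,12,\,24,\,40,\,60,\,84,\,112,\dots\\
W_2&=9,\,27,\,54,\,90,\dots
\end{align*}
The sweep makes class 1 elastic, with $H=6$, $P=4$ and $\lambda=84$. Equation \eqref{eq:value} gives $C^*=87$.

The Whittle order has $g_-=5$ and $g_+=7$. By Theorem~\ref{thm:lock}, it has exactly two limiting class patterns up to shifts. The pattern $1212$ has elastic gaps $6$ and costs $87$. The pattern $1122$ has elastic gaps $5$ and $7$ and costs $88$. The interlaced policy always reaches the first. This also shows that ``all but one'' cannot be relaxed to ``all but two'' in Corollary~\ref{cor:weights}.

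\subsection{Monitoring LTI Systems and Markov Chains}

By \cite[Section VII]{tm}, the expected monitoring error of a linear time-invariant system, or of a symmetric two-state Markov chain, is a non-decreasing function of its age. Theorem~\ref{thm:main} therefore gives an optimal schedule over reliable channels for any collection of such processes of two types.

For scalar systems $x_i(t+1)=\theta x_i(t)+w_i(t)$ with a common $\theta\ne0$ and noise variances $\sigma_i^2$, the error at age $a$ is $\sigma_i^2\sum_{k=0}^{a-1}\theta^{2k}$. Its increments are geometric. By Corollary~\ref{cor:weights}, the unmodified Whittle policy is optimal whenever all variances but one agree.

\section{Conclusion}

For reliable channels, we extended exact optimality from two sources to two classes of any sizes on any number of channels. In general this requires an explicit change to the Whittle index. With three classes, no choice of index suffices in general.

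Our arguments use the fact that every slot delivers exactly $M$ updates, and we make no claim about unreliable channels. It would be interesting to know whether a small loss probability breaks up the bunched cycles of the Whittle policy. We have also not tried to optimize the bound on the transient.

\appendix

\subsection{Proof of Theorem~\ref{thm:bound}}
\label{pf:bound}

Suppose that source $i$ is served $k_i$ times in slots $1,\dots,T$. Cutting after each service splits these slots into at most $k_i+1$ runs. In each run, the age starts at $1$ or more and grows by one per slot. A run of length $g$ therefore costs at least $G_i(g)\ge g\gamma_i-\lambda$. Since $\sum_ik_i\le MT$, the total cost is at least $T\Lambda-\lambda N$ on every sample path. This proves (a).

For (b), note that
\[
\frac{G_i(g+1)+\lambda}{g+1}-\frac{G_i(g)+\lambda}{g}=\frac{W_i(g)-\lambda}{g(g+1)} .
\]
As $W_i$ is non-decreasing and $W_i(0)=0\le\lambda$, the infimum defining $\gamma_i$ is attained at $g$ exactly when $W_i(g-1)\le\lambda\le W_i(g)$.

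For (c), sum $G_i(g)=g\gamma_i-\lambda+e_i(g)$ over the $M\tau$ gaps that end in one period. The gaps of each source add up to $\tau$, and the claim follows.

\subsection{Proof of Theorem~\ref{thm:lock}}
\label{pf:lock}

For $t\ge h$, let $S_c(t,h)$ count the services of class $c$ in slots $t-h+1,\dots,t$. A source has age less than $h$ in slot $t$ exactly when it was served in one of the slots $t-h+1,\dots,t-1$. Since each class is served in cyclic order, we have the following facts.

\smallskip
\noindent(F1) $S_c(t,h)<n_c$ if and only if some source of class $c$ waits in slot $t$ at age at least $h$.

\smallskip
\noindent(F2) If a source of class $c$ is served in slot $t$ at age less than $h$, then $S_c(t,h)>n_c$. Conversely, let $S_c(t,h)>n_c$, and let $t'$ be the last slot up to $t$ in which class $c$ is served. Then $t'>t-h$, and some source of class $c$ is served in slot $t'$ at age less than $h$. Indeed, the last service in the window and the one $n_c$ places before it belong to the same source.

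\smallskip
\noindent(F3) If class $c$ gets all $M$ channels in a slot $t>h$, then $S_c(t,h)\ge S_c(t-1,h)$.

\subsubsection{Comparing windows}
Let $c\ne d$, $(c,a)\prec(d,b)$, $a\ge 1$ and $t\ge a+b$. We claim that
\begin{equation}
\label{eq:window}
S_c(t,a+1)>n_c\ \Longrightarrow\ S_d(t,b)\ge n_d .
\end{equation}
Take $t'\ge t-a\ge b$ as in (F2). A source of class $c$ is served in slot $t'$ at age at most $a$. By the priority rule, no source of class $d$ with age at least $b$ waits in that slot. So $S_d(t',b)\ge n_d$ by (F1). Class $d$ gets all channels in slots $t'+1,\dots,t$, and (F3) gives \eqref{eq:window}.

\subsubsection{A maximum principle}
For $t\ge0$, let $u(t)$ be the number of elastic services in slots $1,\dots,t$, minus $\chi t$. Put
\[
t_0=H+P,\qquad \varepsilon=\chi(H+1)-n .
\]
By \eqref{eq:rate}, $\varepsilon>0$. Since $\chi P$ is an integer, $\varepsilon\ge1/P$. Every slot has exactly $M$ services, so
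\begin{align}
u(t)-u(t-P)&=m-S_R(t,P),\label{eq:uP}\\
u(t)-u(t-H-1)+\varepsilon&=S_E(t,H+1)-n.\label{eq:uH}
\end{align}
Call a slot $t\ge t_0$ a \emph{rise} if $u(t)>u(t-P)$, and a \emph{fall} if $u(t)<u(t-P)$.

At a rise, $S_R(t,P)<m$. The contrapositive of \eqref{eq:window} for $(E,H)\prec(R,P)$ gives $S_E(t,H+1)\le n$. Hence
\begin{equation}
\label{eq:rise}
u(t)\le u(t-H-1)-\varepsilon\quad\text{at a rise.}
\end{equation}
At a fall, $S_R(t,P)>m$, which forces $P\ge2$. Applying \eqref{eq:window} to $(R,P-1)\prec(E,H)$ gives $S_E(t,H)\ge n$. Then also $S_E(t,H+1)\ge n$, and hence
\begin{equation}
\label{eq:fall}
u(t)\ge u(t-H-1)-\varepsilon\quad\text{at a fall.}
\end{equation}
At a fall we also have $u(t)-u(t-H)\ge n-\chi H\ge0$.

It follows that, for every $t\ge t_0$,
\begin{align*}
u(t)&\le\max\{u(t-P),u(t-H-1)\},\\
u(t)&\ge\min\{u(t-P),u(t-H)\}.
\end{align*}
So $u$ never leaves the interval spanned by $u(0),\dots,u(t_0-1)$. Each step of $u$ has size at most $M$, so this interval has length at most $Q=Mt_0$.

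\subsubsection{Counting rises and falls}
For a residue $r$ modulo $P$ and a real number $v$, let $D_r(v)$ be the number of downcrossings of $[v-1,v]$ by $u$ along that residue. That is, $D_r(v)$ is the supremum of all $k$ for which there are times
\[
0\le s_1<s_1'<\dots<s_k<s_k',
\]
all congruent to $r$, with $u(s_j)\ge v$ and $u(s_j')\le v-1$.

Choose these times one after another, each as early as possible. At most $\lceil t_0/P\rceil\le2t_0/P$ of the pairs have $s_j<t_0$. In every other pair, $s_j$ is a rise and $s_j'$ is a fall. By \eqref{eq:rise} and \eqref{eq:fall},
\[
u(s_j-H-1)\ge v+\varepsilon,\quad u(s_j'-H-1)\le v-1+\varepsilon .
\]
The shifted pairs are downcrossings of a higher interval. Therefore
\begin{equation}
\label{eq:down}
D_r(v)\le\frac{2t_0}{P}+D_{r-H-1}(v+\varepsilon).
\end{equation}
If $D_r(v)>0$, then $v\ge\inf u+1$, so $v+PQ\varepsilon>\sup u$. There are no downcrossings at that height. Applying \eqref{eq:down} $PQ$ times gives $D_r(v)\le2t_0Q$.

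By \eqref{eq:uP}, $u$ moves by integers along each residue. Each rise or fall on a given residue thus crosses one of at most $Q$ fixed unit intervals. Upward and downward crossings of an interval alternate. The total number of rises and falls is therefore at most
\begin{equation}
J=PQ(4t_0Q+1)=O(M^2t_0^4).
\end{equation}

\subsubsection{The time to lock}
Let $L=P\lceil(H+1)/P\rceil$, so that $H+1\le L\le t_0$. Suppose that none of the slots $\tau,\dots,\tau+L$ is a rise or a fall, where $\tau\ge t_0$. Then each slot $t$ in $\tau+1,\dots,\tau+L$ divides the channels between the classes as slot $t-P$ did. Moreover $u(\tau+L)=u(\tau)$. So these $L$ slots contain $\chi L>n$ elastic services and $mL/P\ge m$ rigid services.

The sorted list of ages in class $c$ is determined by the slots of its last $n_c$ services. Hence both lists are the same after slot $\tau+L$ as after slot $\tau+L-P$. The lists determine the next division of the channels and the next lists. The division therefore repeats with period $P$ forever, and there are no more rises or falls. Since service is cyclic within each class, the schedule itself is periodic.

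There are at most $J$ rises and falls, so such a $\tau$ exists with $\tau\le t_0+J(t_0+1)=O(M^2t_0^5)$. For all $t\ge\tau$ we have $S_R(t,P)=m$. By (F1) and (F2), in every slot after $\tau$ a rigid source is served exactly when its age is $P$.

\subsubsection{The elastic gaps}
Let $t\ge\tau+2t_0$. Then $S_E(t,L)=\chi L>n$, so no elastic source waits in slot $t$ at age $L$ or more.

Suppose that an elastic source waits in slot $t$ at age at least $g_+$. Then $g_+<L$ and $S_E(t,g_+)<n$. Let $t'>t-P$ be the last slot up to $t$ with a rigid service. By (F3), $S_E(t',g_+)<n$. So an elastic source of age at least $g_+$ waits in slot $t'$, while a rigid source of age $P$ is served. This contradicts the definition of $g_+$.

Suppose next that an elastic source is served in slot $t$ at age less than $g_-$. Then $g_-\ge2$, so $P\ge2$, and $S_E(t,g_-)>n$ by (F2). Let $t'+1$ be the first slot after $t$ with a rigid service. The elastic class is served in slot $t'$, and $S_E(t',g_-)>n$ by (F3). By (F2), an elastic source is served in slot $t'$ at age less than $g_-$. But a rigid source of age $P-1$ waits in that slot. This contradicts the definition of $g_-$, and proves (a).

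\subsubsection{The converse}
Consider one slot of a schedule as in (b). The served rigid sources have age $P$, and the served elastic sources have age at least $g_-$. The waiting rigid sources have age at most $P-1$, and the waiting elastic sources have age less than $g_+$. So every served source outranks every waiting source of the other class. Within each class, the served sources are at the front of the queue. The policy therefore makes the same choice as the schedule, which proves (b).

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:whittle}}
\label{pf:main}

\subsubsection{The sweep does not stop}
The two policies coincide in this case. Since $n_1/h_1+n_2/h_2\ge M$ throughout, one coordinate eventually stays at some value $P$, and the other tends to infinity. Call the first class $R$, of size $m$, and the second $E$. Then $m/P\ge M$ and $(R,P)\succ(E,h)$ for all $h$.

From slot $P$ on, at most $M(P-1)\le m-M$ sources have age less than $P$. So class $R$ gets all channels. Let $k=\lfloor m/M\rfloor\ge P$ and $\lambda=W_R(k)$. By (F1) and (F2), the gaps of class $R$ are eventually $k$ or $k+1$, and these have no excess. As in Theorem~\ref{thm:bound}(c), this class costs $m\gamma_R-\lambda M$.

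We also have $W_E(h)\le W_R(P)\le\lambda$ for all $h$. So $(G_E(g)+\lambda)/g$ is non-increasing in $g$, and $\gamma_E=\lim_{a\to\infty}f_E(a)$. This is the average cost of a source that is never served again. The total cost is $\Lambda$, which is optimal by Theorem~\ref{thm:bound}(a).

\subsubsection{The sweep stops}
Take $\lambda=W_E(H)$. By \eqref{eq:order} for the Whittle order, $W_R(P-1)\le\lambda\le W_R(P)$. Hence
\[
e_R(P)=e_E(H)=e_E(H+1)=0 .
\]
In particular, $\gamma_R=(G_R(P)+\lambda)/P$ and $\gamma_E=(G_E(H)+\lambda)/H=f_E(H+1)$. So $\Lambda$ is the right side of \eqref{eq:value}.

Consider any priority policy satisfying \eqref{eq:order}. By Theorems~\ref{thm:bound} and~\ref{thm:lock}(a), it costs $\Lambda$, and is optimal, if its elastic gaps eventually lie in $\{H,H+1\}$. This holds if $g_-=H$ and $g_+=H+1$.

It also holds if one of $P$, $m$ and $MP-m$ equals $1$. In these cases, after locking, either every slot is divided in the same way, or one of the classes has a single service every $P$ slots. Either way, $S_E(t,h)$ is $\lfloor\chi h\rfloor$ or $\lceil\chi h\rceil$. By \eqref{eq:rate},
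\[
S_E(t,H)\le n\le S_E(t,H+1).
\]
By (F1) and (F2), the elastic gaps are then $H$ or $H+1$. Applied to the Whittle order, this proves cases (ii) and (iii) of Theorem~\ref{thm:whittle}.

The interlaced order has $g_+=H+1$, and it has $g_-=H$ unless $P=1$. It is therefore always covered by one of the two arguments above. Together with the time bound in Theorem~\ref{thm:lock}(a), this proves Theorem~\ref{thm:main}.

Finally, the Whittle order has $g_-\le H$ and $g_+\ge H+1$. By Theorem~\ref{thm:lock}(b), it reproduces any limit cycle of the interlaced policy. So it is optimal from every state of such a cycle, which completes the proof of Theorem~\ref{thm:whittle}.

\subsection{Proof of Corollary~\ref{cor:weights}}
\label{pf:weights}

Let $d_j=j(\phi(j+1)-\phi(j))>0$ and $V(h)=\sum_{j=1}^hd_j$. By \eqref{eq:index}, $W_c=w_cV$. Log-concavity says that $d_{j+1}/d_j$ is non-increasing. So each term of
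\[
\frac{V(h)}{d_{h+1}}=\sum_{k=1}^h\frac{d_{h+1-k}}{d_{h+1}}
\]
is non-decreasing in $h$, and the number of terms grows. Hence $q(h)=V(h+1)/V(h)=1+d_{h+1}/V(h)$ is non-increasing.

Let the exceptional source form one class and the rest form the other. By Theorem~\ref{thm:whittle}, we may assume that the sweep stops, that $m\ge2$, and that $MP-m\ge2$. Then $n=1$, and \eqref{eq:rate} gives $2/P\le\chi\le1/H$. Thus $H\le P-1$, and
\[
\frac{W_E(H+1)}{W_R(P)}=\frac{q(H)}{q(P-1)}\cdot\frac{W_E(H)}{W_R(P-1)}\ge\frac{W_E(H)}{W_R(P-1)} .
\]
Ties between the classes are always broken in the same way. So $(E,H)\succ(R,P-1)$ implies $(E,H+1)\succ(R,P)$, that is, $g_+=H+1$.

If $H=1$, then $g_-=H$. Otherwise,
\[
\frac{W_R(P-1)}{W_E(H-1)}=\frac{q(H-1)}{q(P-1)}\cdot\frac{W_R(P)}{W_E(H)}\ge\frac{W_R(P)}{W_E(H)} .
\]
So $(R,P)\succ(E,H)$ implies $(R,P-1)\succ(E,H-1)$, and again $g_-=H$. Theorem~\ref{thm:whittle}(ii) now applies.

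It remains to check the examples given after the corollary. The sequence $d_j$ is log-concave whenever the increments of $\phi$ are, which covers geometric increments. For $\phi(a)=a^k$ with $k\ge1$, the ratio of the increments at $j+1$ and at $j$ is a weighted mean of $(1+1/x)^{k-1}$ over $x\in[j,j+1]$. It is therefore non-increasing in $j$. For $\phi(a)=\log a$, the sequence $d_j=j\log(1+1/j)$ is positive and concave, and hence log-concave.

\subsection{Proof of Theorem~\ref{thm:need}}
\label{pf:need}

Let $D=n_2(n_1+1)$ and $\delta>0$. Take
\[
f_1(a)=\delta a+\ind{a\ge n_1+2},\qquad f_2(a)=b\cdot\ind{a>D},
\]
with $b$ so large that $bD>W_1(n_1+n_2)$. Then $W_1(h)>0$ for all $h\ge1$. Also, $W_2(h)$ equals $0$ for $h<D$ and equals $bD$ for $h\ge D$.

The Whittle policy serves class 1 in slots $1,\dots,D-1$. In slot $D$, all of class 2 reaches age $D$, and it is served in $n_2$ consecutive slots. The ages in class 1 stay at most $n_1+n_2$, so this run is not interrupted. The next $D-n_2\ge n_1$ slots go to class 1, and the pattern repeats with period $D$. In each period, a source of class 1 reaches age $n_1+n_2\ge n_1+2$. The cost is therefore at least $1/D$.

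Now consider the schedule that repeatedly serves all of class 1 and then one source of class 2, taking class 2 in cyclic order. Its gaps are $n_1+1$ and $D$, so $C^*\le\delta n_1(n_1+1)$. Taking $\delta$ small proves the theorem.

\subsection{Proof of Theorem~\ref{thm:three}}
\label{pf:three}

Repeat the sequence $2,1,3,1,2,1,2,1,1$. Source 1 has gaps at most $2$, source 3 has gap $9$, and source 2 has gaps $4,2,3$. Each period costs $1$, so $C^*\le1/9$.

Now fix a strong-switch-type policy and an initial state. Call an age vector $(a_1,a_2,a_3)$ \emph{safe} if $a_1\le2$, $a_2\le4$ and $a_3\le9$. There are $72$ safe vectors, and every other vector costs at least $10$. If every $73$ consecutive slots contain an unsafe vector, then the average cost is at least $10/73>1/8$. Otherwise, some run of safe vectors repeats a vector, and the policy stays in a cycle of safe vectors forever.

In such a cycle, source 1 is served in at least one of any two consecutive slots, and source 2 has gaps at most $4$. Cutting the schedule before each service of source 2 therefore gives blocks of four possible kinds:
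\[
21,\qquad 211,\qquad 2111,\qquad 2131 .
\]
Each block of length $4$ contributes cost $1$, and the shorter blocks contribute nothing.

After the first two slots of any block, the ages are $(1,2,k)$ for some $k$. The next source served is 2 if the block is $21$, and 1 if the block is $211$. A strong-switch-type policy cannot serve source 2 at $(1,2,k)$ and source 1 at $(1,2,k')$. Indeed, its choice at the vector with the larger third age forces the same choice at the other. So the cycle does not contain both $21$ and $211$.

Finally, cut the cycle before each block $2131$. The length of each resulting segment is a gap of source 3, so it is at most $9$. A segment with a second block of length $4$ costs at least $2/9$ per slot. Any other segment costs $1$, and consists of $2131$ followed only by blocks $21$ or only by blocks $211$. Its length is $4+2j$ or $4+3j$ for some $j\ge0$. This cannot equal $9$, so it is at most $8$. Every segment thus costs at least $1/8$ per slot, which completes the proof.

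\end{document}
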